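\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\acrit}{\alpha_{\mathrm{crit}}}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\psat}{P(\mathrm{SAT})}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Rare Solutions of an\\ Overconstrained Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Above its threshold, a random constraint satisfaction problem can still have solutions, with exponentially small probability. We ask what the solution set looks like in these rare cases, for the spherical perceptron with Gaussian patterns. At positive margin it is one patch that shrinks to a point, and the jammed Parisi ansatz of Winer and Herderschee suggests the same picture at negative margin. We prove that this picture fails at every negative margin and every density above threshold. Conditioned on being nonempty, the solution set on the unit sphere converges in law along subsequences, without rescaling, to a random compact metric space. Every nonempty open subset of the limit has infinite upper box dimension. For each $k$, with probability bounded away from zero, the solutions also split into $k$ well separated pieces. The proof uses no replicas and no perturbation of the model.
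\end{abstract}

\tableofcontents

\section{Introduction}

Random constraint satisfaction problems serve as models for both learning and jamming. An instance with $M$ constraints on $N$ variables is typically satisfiable when $M/N$ is below a threshold $\acrit$, and typically unsatisfiable above it. Most of what is known about the geometry of solutions concerns the first regime.

Winer and Herderschee \cite{WH} studied the second. They used replicas to compute the small probability $\psat$ that an overconstrained spherical perceptron is satisfiable. Their jammed Parisi ansatz (JPA) sets the largest overlap to $1-\gamma n$, where the number $n$ of replicas tends to zero. They interpret the result by saying that a rare satisfiable instance probably has a single patch of solutions, of vanishing size. This raises a question that the value of $\psat$ does not settle: \emph{what does the solution set look like, given that it is nonempty?}

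Let $G$ be a matrix whose rows $g_1,\dots,g_M$ are independent standard Gaussian vectors in $\mathbb R^N$. For unit vectors $x$, define the margin, the optimal margin and the solution set by
\begin{equation}
m(x)=\min_\mu g_\mu\cdot x,\qquad \kappa=\max_{|x|=1}m(x),\qquad S=\{x:|x|=1,\ m(x)\geq\sigma\}.
\end{equation}
The event $\sat$ is $\{\kappa\geq\sigma\}$. Let $\acrit(\sigma)$ be the infimum of those $\alpha$ for which $\psat\to0$ when $M=\lfloor\alpha N\rfloor$. For $\sigma<0$ it is at least $2$ \cite{Wendel} and finite \cite{Stojnic}.

For $\sigma>0$ the single patch picture is correct. Above threshold and given $\sat$, the set $S$ is connected and has diameter $O(N^{-1/2})$ in probability (see the Appendix). For $\sigma<0$ the answer is very different.

We measure a set $T$ in two ways. Its Gaussian width is $W(T)=\E\sup_{x\in T}z\cdot x$, with $z$ standard Gaussian. Its packing number $\cN(T,\eps)$ is the largest number of points of $T$ at mutual distances greater than $\eps$. The upper box dimension is $\limsup_{\eps\to0}\log\cN(T,\eps)/\log(1/\eps)$.

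\begin{theorem}\label{thm:main}
Fix $\sigma<0$, let $M/N\to\alpha\in(\acrit(\sigma),\infty)$, and condition on $\sat$.
\begin{enumerate}
\item[(a)] The width $W(S)$ is tight. The laws of $S$, with the Euclidean metric, are tight in the Gromov--Hausdorff topology.
\item[(b)] In any subsequential limit, almost surely, every nonempty open subset has infinite upper box dimension. In particular the limit has no isolated points, and for every $k$,
\begin{equation}\label{eq:many}
\lim_{\eps\to0}\limsup_{N\to\infty}P\big(\cN(S,\eps)\leq k\mid\sat\big)=0 .
\end{equation}
\item[(c)] For every $k$ there is $\delta>0$ such that, for large $N$ and with conditional probability at least $\delta$, the set $S$ is a union of $k$ nonempty pieces at mutual distances at least $\delta$.
\end{enumerate}
\end{theorem}

A rare instance is only barely satisfiable: we will see that $\kappa-\sigma$ is of order $1/N$. Its solutions nevertheless spread over distances of order one, and no bounded number of shrinking patches covers them. We do not prove that the limit is unique, or that $S$ is disconnected with probability tending to one.

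The spherical perceptron goes back to Gardner \cite{Gardner}, whose formula for $\sigma\geq0$ was proved in Refs.~\cite{ST,Stojnic}. The negative margin case was proposed as a model of jamming in Refs.~\cite{FP,FPSUZ}, and its thresholds and algorithms were studied in Refs.~\cite{MZZ,ES}. Ref.~\cite{OAI} establishes a sharp threshold and the gap and force exponents at $\sigma=-1$. It sends $N$ to infinity before approaching jamming, so it does not resolve margins at the scale $1/N$. At that scale the closest work we know is that of Franz and Spigler \cite{FS}, who assume a Ruelle cascade for typical instances and deduce a proliferation of low-lying states. For spherical spin glasses, exponentially many separated states are known within $\eps N$ of the ground state energy \cite{HS}. Within $O(1)$ of it, the pure $p$-spin model has only a tight number of local minima \cite{SZ}.

Our proof exploits a conflict between two facts about the optimal vector. First, exactly $N$ constraints are tight there, so a newly added constraint becomes tight with probability $N/M$. This requires considerable flexibility. Second, at negative margin the optimum responds to a weak random field essentially only through jumps of order one. A finite-dimensional solution set cannot reconcile the two. The description of response by jumps comes from the theory of static avalanches \cite{LMW,FS}, and the balance between small gaps and curvature from Wyart's stability argument \cite{Wyart}. Our use of weak random fields follows the idea of stochastic stability \cite{AC}.

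The paper is organized as follows. Section~\ref{sec:margin} rewrites the problem in terms of a polytope and replaces the conditioning by a smooth weight. Section~\ref{sec:set} contains the main argument and proves Theorem~\ref{thm:main}. Section~\ref{sec:typical} gives a second application, to the near-optimal vectors of a typical instance. Some Gaussian estimates are left to the Appendix.

\section{The Margin of the Spherical Perceptron}\label{sec:margin}

In this section we collect the tools for the main argument. Until the Appendix, $M/N\to\alpha>2$. The basic object is the near-optimal set
\begin{equation}
D(L)=\{x:|x|=1,\ m(x)\geq\kappa-L/N\}.
\end{equation}
A \emph{fresh} vector is a standard Gaussian vector independent of everything chosen before it. We write $\phi$ for Gaussian densities, $\Phi$ for the normal distribution function, and $B(x,\rho)$ for closed balls. Constants $c,C$ never depend on $N$.

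Besides Gaussian concentration and isoperimetry, we use the inequalities of Sudakov and Dudley \cite{LT}:
\begin{equation}\label{eq:SD}
\eps\sqrt{\log\cN(T,\eps)}\leq CW(T),\qquad
\omega(T,\eps)\leq C\int_0^\eps\sqrt{\log(2\cN(T,\rho))}\,d\rho ,
\end{equation}
where $\omega(T,\eps)=\E\sup\{z\cdot(x-x'):x,x'\in T,\ |x-x'|\leq\eps\}$.

\subsection{Converting to a polytope}

When $\kappa<0$, the number $|\kappa|$ is the radius of the largest ball about the origin inside the convex hull of the rows. Almost surely the rows are in general position, so each facet of the hull is spanned by a set $I$ of exactly $N$ rows. Let $x_I$ be its inner unit normal and let $\kappa_I=m(x_I)$. Define $y^I$, supported on $I$, by
\[
\sum_\mu y^I_\mu=1,\qquad \sum_\mu y^I_\mu g_\mu=\kappa_Ix_I .
\]
These quantities are smooth on the open set where $I$ spans a facet containing no other row. Differentiating $g_i\cdot x_I=\kappa_I$ and summing against $y^I$ gives
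\begin{equation}\label{eq:grad}
\nabla_{g_\mu}\kappa_I=y^I_\mu x_I .
\end{equation}

If $\kappa<0$, the maximizers of $m$ are the normals of the facets that touch the ball, and these facets have $y^I\geq0$. Translating all rows by $v$ adds $v\cdot x$ to $m(x)$. Since a convex function of $v$ is differentiable almost everywhere, the maximizer $x_*$ is almost surely unique. We call the rows of its facet \emph{contacts}, and the numbers $g_\mu\cdot x_*-\kappa$ \emph{gaps}. Let $n_\eta$ be $1/N$ times the number of gaps in $(0,\eta)$, with $n_\eta=0$ if $\kappa\geq0$.

\begin{lemma}\label{lem:good}
For all $K,\delta>0$ there are $R=R(K)$ and $\eta=\eta(K,\delta)>0$ such that, outside an event of probability $e^{-KN}$,
\[
\|G\|_{\mathrm{op}}\leq R\sqrt N,\qquad n_\eta\leq\delta,\qquad
\sqrt N\,|y|\leq R\big(\|y\|_1+|G^Ty|\big)\ \text{ for all }y\in\mathbb R^M .
\]
\end{lemma}

The proof is in the Appendix. We fix $K$ with $e^{-KN}=o(2^{-M})$, and take $R\geq|\sigma|$. The first bound implies that the centroid $\bar g$ of the rows has $|\bar g|\leq R$. It also implies $\kappa\geq-R$, because there are $N$ contacts.

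The \emph{stiffness} of the optimum is
\begin{equation}
\tau=\sup\{t\geq0:\ N(\kappa-m(x))\geq t(1-x\cdot x_*)\text{ for all unit }x\}.
\end{equation}
Let $\Pi_t$ translate every row by $tx_*/N$. This map keeps $x_*$, raises $\kappa$ by $t/N$, and produces an instance with $\tau\geq t$. On $\{\kappa<0\}$ it is injective and acts on the centroid by piecewise translations, so it preserves volume. Comparing Gaussian densities, we get
\begin{equation}\label{eq:pin}
P(\Pi_tE)\geq e^{-C_1t}P(E)\qquad\text{for }0\leq t\leq N,\quad E\subset\{\kappa<0,\ |\bar g|\leq R\}.
\end{equation}

\subsection{Conditioning on satisfiability}

For $\sigma<0$ and $b\geq0$, define a weighted ensemble $\Q=\Q_M$ by
\begin{equation}
w(\kappa)=\min\{1,e^{bN(\kappa-\sigma)}\},\qquad \cZ_M=\E\,w(\kappa),\qquad d\Q_M=\frac{w(\kappa)}{\cZ_M}\,dP .
\end{equation}
Since $\cZ_M\geq\psat\geq2^{-M}$, we have $\Q\leq2^MP$.

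\begin{lemma}\label{lem:cond}
Let $\sigma<0$ and $\alpha>\acrit(\sigma)$. Given $\sat$, both $N(\kappa-\sigma)$ and its reciprocal are tight. If $b$ is a large enough constant, then $P(\,\cdot\mid\sat)\leq4\Q$ for large $N$, and $\Q(\kappa\leq\sigma/2)\to1$.
\end{lemma}

\begin{proof}
Tightness of $N(\kappa-\sigma)$ is shown in the Appendix. Together with Eq.~\eqref{eq:pin} it gives $P(\kappa\geq\sigma+t/N\mid\sat)\geq e^{-C_1t}-o(1)$, so the reciprocal is tight. For $b\geq\max(2C_1,K)$, Eq.~\eqref{eq:pin} also gives
\[
\cZ_M=\psat+\int_0^\infty be^{-bt}P(\sigma-t/N\leq\kappa<\sigma)\,dt\leq3\psat+2e^{-KN}\leq4\psat .
\]
Finally, $\Q(\kappa>\sigma/2)\leq P(\kappa>\sigma/2\mid\sat)\to0$.
\end{proof}

From here through Section~\ref{sec:contacts}, $b\geq0$ is fixed and we assume only that there is $r>0$ with
\begin{equation}\label{eq:standing}
\Q_M(\kappa\leq-2r)\to1\quad\text{whenever }M/N\to\alpha .
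\end{equation}
Because $w$ is nondecreasing, Eq.~\eqref{eq:pin} holds for $\Q$ too. Hence
\begin{equation}\label{eq:stiff}
\liminf_{N\to\infty}\Q(\tau\geq t)\geq e^{-C_1t}.
\end{equation}

\subsection{Small changes to an instance}

A fresh row has nonnegative inner product with $x_*$ with probability $1/2$, and in that case it leaves $\min(\kappa,0)$ unchanged. Thus $\cZ_{M+1}\leq\cZ_M\leq2\cZ_{M+1}$. Writing $\Gamma$ for $k$ fresh rows, we obtain
\begin{align}
\Q_M&\leq2^k\,\Q_{M-k}\otimes P,\label{eq:remove}\\
\Q_M\otimes P&\leq e^{bL}\,\Q_{M+k}\quad\text{on }\{\kappa(G,\Gamma)\geq\kappa(G)-L/N\}.\label{eq:add}
\end{align}

Next let $z$ be fresh, let $0<\theta\leq1$, and let $G^\theta$ be $G$ with every row translated by $\theta z/N$. Under $P$ this only multiplies the variance of the centroid by $1+\theta^2M/N^2$. The law of $G^\theta$ therefore has density at most $\exp(M^2|\bar g|^2/2N^2)$ with respect to $P$. It follows that for every event $E$,
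\begin{equation}\label{eq:field}
(\Q\otimes P)\big(G^\theta\in E,\ \kappa(G^\theta)\geq\kappa(G)-1/N\big)\leq C\,\Q(E)+o(1).
\end{equation}

These operations move $\kappa$ by only $O(1/N)$. Put
\begin{equation}\label{eq:X}
f(x)=N(m(x)-\kappa)\leq0,\qquad X=\max_{|x|=1}\{f(x)+z\cdot(x-x_*)\}\geq0 .
\end{equation}

\begin{lemma}\label{lem:tight}
Under $\Q$, we have $\E X\leq C$ and $\E\,W(D(L))\leq L+C$. If $\kappa_-$ is the optimal margin after the last $k$ rows are removed, with $k$ fixed, then $N(\kappa_--\kappa)$ is tight.
\end{lemma}

\begin{proof}
Expectations in this proof are under $P$. The function $\Omega(t)=N\int_0^tw$ is convex. The matrix $G^1$ has the same law as the matrix $G'$ obtained by scaling the centroid of $G$ by $\sqrt{1+M/N^2}$. Also $N|\kappa(G')-\kappa|\leq V:=M|\bar g|/2N$. Therefore
\[
\E[w(\kappa)X]\leq\E[\Omega(\kappa(G^1))-\Omega(\kappa)]=\E[\Omega(\kappa(G'))-\Omega(\kappa)]\leq\E[w(\kappa)Ve^{bV}]\leq C\cZ_M .
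\]
The last step uses $\cZ_M\geq2^{-M}$ and $P(|\bar g|>t)\leq e^{-cNt^2}$ for large $t$. The bound on the width follows from $\E_zX\geq W(D(L))-L$.

Now remove one row, and put $\tilde\kappa=\min(\kappa,0)$. Let $h$ be the component of $g_M$ along the maximizer for the other rows. Then $\tilde\kappa=\tilde\kappa_-$ for $h\geq0$. Integrating in $h$, and using $\Phi\leq2\phi$ on the negative axis, gives
\[
\E[\Omega(\tilde\kappa_-)-\Omega(\tilde\kappa)]\leq2N\,\E\big[w(\kappa)|\nabla_{g_M}\tilde\kappa|\big]\leq2N\cZ_M/M .
\]
Here we used symmetry among the rows and $\sum_\mu|\nabla_{g_\mu}\tilde\kappa|\leq1$. The latter holds because moving each row by at most $t$ changes $\kappa$ by at most $t$. For $k$ rows, sum $k$ such bounds and use convexity to get $\E[w(\kappa)N(\tilde\kappa_--\tilde\kappa)]\leq C_k\cZ_M$. Eq.~\eqref{eq:standing} finishes the proof.
\end{proof}

Because a constraint with negative margin removes less than a hemisphere, a bounded number of constraints can cut a set down to small balls of our choice.

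\begin{lemma}\label{lem:carve}
Given $k$, $W_0$ and $\delta\in(0,1]$, there are $k_0$ and $p_0>0$ with the following property. Let $T$ be a compact set of unit vectors with $W(T)\leq W_0$, let $x_1,\dots,x_k\in T$, and let $s\in[-R-1,-r]$. With probability at least $p_0$, the margin $m_\Gamma$ of $k_0$ fresh rows satisfies
\[
\{x_1,\dots,x_k\}\subset T\cap\{m_\Gamma\geq s\}\subset\bigcup_iB(x_i,\delta).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:SD}, the set $T\setminus\bigcup_iB(x_i,\delta)$ is covered by boundedly many balls $B(\zeta,\delta/2)$ centered in it. Put $a=|s|/(1-\delta^2/4)$ and $\xi=r\delta^2/8$. Then $-a\zeta\cdot x_i\geq s+\xi$ for each $i$, while $-a\zeta\cdot x\leq s-\xi$ on $T\cap B(\zeta,\delta/2)$.

Assign $n=\lceil(6W_0/\xi)^2\rceil+1$ rows to each $\zeta$. With probability bounded below, their projections on $\operatorname{span}(\zeta,x_1,\dots,x_k)$ are all within $\xi/3$ of $-a\zeta$. Independently, the average $v$ of their orthogonal components has $\sup_Tv\cdot x\leq\xi/3$ with probability at least $1/2$, since this supremum is nonnegative with mean at most $W_0/\sqrt n$. On these events every $x_i$ satisfies all $n$ rows. Every point of $T\cap B(\zeta,\delta/2)$ violates their average, and hence violates one of them. Any unused rows are required to have projections of norm at most $r$ on $\operatorname{span}(x_1,\dots,x_k)$.
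\end{proof}

\section{The Jammed Solution Set}\label{sec:set}

We first show that the optimum rarely makes small jumps, and deduce that $W(D(\ell))=o(\sqrt\ell)$. We then show that this is incompatible with $N$ contacts unless $D(L)$ is infinite-dimensional.

\subsection{Counting ties}

The optimum jumps when two facets tie. Let $\Sigma_{IJ}$ be the set of $G$ in general position for which $\kappa\leq-r$ and the maximizers are exactly $x_I$ and $x_J$. On this set write $q=x_I\cdot x_J<1$ and $u_\mu=g_\mu\cdot x_I-\kappa_I$. Taking the inner product of $\sum_\mu y^J_\mu g_\mu=\kappa x_J$ with $x_I$ gives
\begin{equation}\label{eq:identity}
\sum_\mu y^J_\mu u_\mu=|\kappa|(1-q).
\end{equation}
So the squared length of a jump is controlled by the gaps that it closes. The control is lost as $\kappa\to0$.

The set $\Sigma_{IJ}$ lies in a smooth hypersurface, since translation along $x_I$ changes $\kappa_I-\kappa_J$ at rate $1-q$. Let $\pi$ be the density of $\Q$ and let $dA$ be surface measure. On the disjoint union of the $\Sigma_{IJ}$ over ordered pairs, define
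\[
d\cT=\frac{\pi\,dA}{N|\nabla(\kappa_I-\kappa_J)|}.
\]
Consider a flow $\dot g_\mu=a(u_\mu)x_I/N$ with Jacobian $\mathcal J_t$. By Eq.~\eqref{eq:grad} and the area formula, the map $(G,t)\mapsto G_t$, with $G\in\Sigma_{IJ}$, pulls $\Q$ back to
\begin{equation}\label{eq:flux}
\Big|a(0)-q\sum_\mu y^J_\mu a(u_\mu)\Big|\,\frac{\pi(G_t)}{\pi(G)}\,\mathcal J_t\;d\cT\,dt .
\end{equation}

\begin{proposition}\label{prop:ties}
$\displaystyle\lim_{\eps\to0}\limsup_{N\to\infty}\int_{|x_I-x_J|\leq\eps}(1-q)\,d\cT=0$.
\end{proposition}

\begin{proof}
Fix $\eta<r/2$. We treat the small and large gaps in Eq.~\eqref{eq:identity} separately.

\emph{Small gaps.} Run the flow with $a(u)=(\eta-u)_+$ for $0<t<t_0$, where $t_0$ is fixed. The normal $x_I$ is constant, $\kappa_I$ rises by $t\eta/N$, and the gaps obey $\dot u=-\min(u,\eta)/N$. The margin of any other $x$ rises by at most $t\eta(x\cdot x_I)_+/N$. Thus $x_I$ is the unique maximizer for all $t>0$. A trajectory never returns to a tie, so $(I,J,G,t)\mapsto G_t$ is injective.

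For large $N$, every moving row has $g_\mu\cdot x_I<0$ and gets shorter. Hence $\pi(G_t)\geq\pi(G)$. The rows in $I$ undergo a common translation that depends only on their differences, which has Jacobian one. The map of each positive gap is $C^1$, with derivative $\min(u_t,\eta)/\min(u_0,\eta)$. This equals $1$ if $u_t\geq\eta$, and is always at least $e^{-t/N}$. So $\mathcal J_t\geq e^{-t_0n_\eta(G_t)}$. The first factor in Eq.~\eqref{eq:flux} is at least $\sum_\mu y^J_\mu\min(u_\mu,\eta)$. We conclude that
\begin{equation}\label{eq:small}
\int\sum_\mu y^J_\mu\min(u_\mu,\eta)\,d\cT\leq\frac1{t_0}\,\E_\Q\,e^{t_0n_\eta}.
\end{equation}

\emph{Large gaps.} We claim that for $\eps\leq1/3$,
\begin{equation}\label{eq:large}
\int_{|x_I-x_J|\leq\eps}\sum_\mu y^J_\mu u_\mu1_{u_\mu>\eta}\,d\cT\leq\frac{128M\eps}{N\eta^2}.
\end{equation}
By symmetry it suffices to treat $\mu=M\in J\setminus I$. Write $g=g_M$ and $u=u_M$. Fix the other rows, with margin $m_-$ and optimum $\kappa_-$, and fix one of their facets $I$. Let $F_I$ be the set of $g$ that produce a tie of $I$ with some $J$ such that $|x_I-x_J|\leq\eps$, $y^J_M>0$ and $u>\eta$. By Eq.~\eqref{eq:grad}, $F_I$ has unit normal $x_J$. The coarea formula turns $Ny^J_M\,d\cT$ into $\pi$ times surface measure on $F_I$ times Lebesgue measure on the other rows. The left side of Eq.~\eqref{eq:large} is therefore at most
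\begin{equation}\label{eq:slice}
\frac{M}{N\cZ_M}\,\E\Big[w(\kappa_-)\sum_I\int_{F_I}u\,\phi(g)\,dA\Big].
\end{equation}

Let $K_I$ be the closure of $\{x:m_-(x)>\kappa_I\}$. For $g\in F_I$, optimality of $x_I$ gives $g\cdot x\leq\kappa_I$ on $K_I$. Moreover $x_J\in K_I$. Indeed, since $y^J_M>0$, the tangent vectors $g_j-\kappa x_J$ with $j\in J\setminus\{M\}$ do not have $0$ in their convex hull. So some tangent direction at $x_J$ increases $m_-$. It follows that a line parallel to $x_I$ meets $F_I$ at most once, because $(g+sx_I)\cdot x_J>\kappa_I$ for $s>0$.

If $F_I$ is nonempty, fix $\hat x\in K_I$ with $0<|x_I-\hat x|\leq\eps$, and let $v$ be the unit vector along $x_I-\hat x$. Then $g\cdot v\geq u/\eps$ on $F_I$. With $\lambda=\eta/4$, consider
\[
(g,s)\mapsto g'=g+sx_I-\lambda v,\qquad g\in F_I,\quad0<s<\lambda .
\]
This map is injective, with Jacobian $q\geq1/2$. Its image lies in
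\[
E_I=\{g':\ g'\cdot x_I>\kappa_I+\eta/2\geq g'\cdot x\ \text{ for all }x\in K_I\}.
\]
It increases the Gaussian density by the factor
\[
\phi(g')/\phi(g)\geq\exp(\lambda u/\eps-\lambda u-2\lambda^2)\geq\exp(\lambda u/2\eps)\geq\lambda u/2\eps .
\]
Hence $\int_{F_I}u\phi\,dA\leq64\eps\eta^{-2}P(E_I)$. The $\kappa_I$ are almost surely distinct, and $\kappa_{I'}>\kappa_I$ implies $x_{I'}\in K_I$. So the sets $E_I$ are disjoint. Now Eq.~\eqref{eq:slice} and $\cZ_{M-1}\leq2\cZ_M$ prove Eq.~\eqref{eq:large}.

By Eq.~\eqref{eq:identity}, $r$ times the integral in the proposition is at most the sum of Eqs.~\eqref{eq:small} and \eqref{eq:large}. Given $t_0$, Lemma~\ref{lem:good} and $n_\eta\leq M/N$ let us choose $\eta$ with $\limsup\E_\Q e^{t_0n_\eta}\leq2$. Let $N\to\infty$, then $\eps\to0$, then $t_0\to\infty$.
\end{proof}

We will use this result in the following form. Let $\cB(\Lambda,\eps)$ be the event that $\kappa\leq-r$ and $\tau<\Lambda$, although
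\begin{equation}\label{eq:far}
N(\kappa-m(x))\geq\Lambda(1-x\cdot x_*)\quad\text{whenever }|x-x_*|>\eps .
\end{equation}
Then for every $\Lambda>0$,
\begin{equation}\label{eq:B}
\lim_{\eps\to0}\limsup_{N\to\infty}\Q(\cB(\Lambda,\eps))=0 .
\end{equation}
To see this, take $G\in\cB(\Lambda,\eps)$ with optimal facet $I$, and translate its rows by $-tx_I/N$. Another facet $J$ first ties with $I$ at a time $t\leq\tau<\Lambda$. Almost surely only one does, since three distinct unit vectors are never collinear and so triple ties have codimension two. The original instance has $N(\kappa-m(x_J))=t(1-q)$, so Eq.~\eqref{eq:far} forces $|x_I-x_J|\leq\eps$. Thus $G$ is reached from such a tie by the flow with $a\equiv1$. This flow has $\mathcal J_t=1$, and its density ratio is bounded when $|\bar g|\leq R$. Eq.~\eqref{eq:flux} and Proposition~\ref{prop:ties} give Eq.~\eqref{eq:B}.

\subsection{The width near the optimum}

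\begin{proposition}\label{prop:rigid}
For every $c>0$, $\ \displaystyle\lim_{\ell\to0}\limsup_{N\to\infty}\Q\big(W(D(\ell))\geq c\sqrt\ell\big)=0$.
\end{proposition}

\begin{proof}
Fix $\Lambda>0$, and fix $G$ with $\kappa\leq-2r$, $\tau\geq2\Lambda$ and $W:=W(D(\ell))\geq c\sqrt\ell$. In the notation of Eq.~\eqref{eq:X}, $f(x)\leq-\Lambda|x-x_*|^2$. Take $\theta=4\sqrt\ell/c$. The optimum $x_z$ of $G^\theta$ maximizes $f(x)+\theta z\cdot x$. Put $\Delta=x_z-x_*$ and $Y=\theta z\cdot\Delta$. Comparing $x_z$ with $x_*$ and with the points of $D(\ell)$ gives
\[
Y\geq\Lambda|\Delta|^2,\qquad Y\geq\theta\sup_{D(\ell)}z\cdot(x-x_*)-\ell .
\]
The supremum is nonnegative, with mean $W$ and variance at most $\max_{D(\ell)}|x-x_*|^2\leq2\pi W^2$. By the Paley--Zygmund inequality it is at least $W/2$ with probability at least $1/30$. In that case $Y\geq\ell$.

Let $E$ be the set of $z$ for which $\kappa(G^\theta)<0$ and $\tau(G^\theta)\geq\Lambda$. On $E$, the point $x_z$ is one of the finitely many facet normals of $G$, and it also maximizes
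\[
f(x)-\Lambda x_*\cdot x+\theta z'\cdot x,\qquad z'=z-\Lambda\Delta/\theta .
\]
For almost every $z'$ this function has a unique maximizer. So $z\mapsto z'$ is a piecewise translation of $E$ that is injective up to a null set. Its image has probability at most one, which means
\[
1\geq\E_z\Big[1_E\exp\frac{\Lambda Y-\Lambda^2|\Delta|^2/2}{\theta^2}\Big]\geq\E_z\big[1_E\,e^{\Lambda Y/2\theta^2}\big].
\]
The last exponent is nonnegative, and it is at least $\beta=\Lambda c^2/32$ with probability at least $1/30$. Therefore $P(z\notin E)\geq p:=(1-e^{-\beta})/30$, a bound that does not depend on $\ell$.

For small $\ell$, this loss of stiffness cannot be caused by distant points. We have
\[
N\big(m_{G^\theta}(x)-\kappa(G^\theta)\big)\leq f(x)+\theta z\cdot(x-x_*)\leq-(1-\theta)\Lambda|x-x_*|^2+\theta X .
\]
Suppose that $\theta\leq1/10$, $\theta X\leq\Lambda\eps^2/200$ and $\theta|z\cdot x_*|\leq1$. Taking $x=x_z$ gives $|\Delta|\leq\eps/10$. The same inequality then shows that $G^\theta$ satisfies Eq.~\eqref{eq:far}. Also $\kappa-1/N\leq\kappa(G^\theta)\leq-r$ for large $N$. By Lemma~\ref{lem:tight}, the three assumptions hold with probability tending to one as $\ell\to0$, uniformly in $N$. So Eq.~\eqref{eq:field} gives
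\[
p\,\limsup_{\ell\to0}\limsup_{N\to\infty}\Q\big(\tau\geq2\Lambda,\ W(D(\ell))\geq c\sqrt\ell\big)\leq C\limsup_{N\to\infty}\Q(\cB(\Lambda,\eps)).
\]
Let $\eps\to0$ using Eq.~\eqref{eq:B}, and then $\Lambda\to0$ using Eq.~\eqref{eq:stiff}.
\end{proof}

\subsection{Thin sets}

Fix $L,A,d>0$ and a sequence $\eps_N\to0$. Call a set $T$ \emph{thin} if
\begin{equation}
\cN(T,\rho)\leq A\rho^{-d}\qquad\text{for all }\rho\in[\eps_N,1].
\end{equation}
Our goal is to show that $D(L)$ is not thin. In high dimension a tiny patch can have Gaussian width of order one, so we must first exclude such patches.

For a thin compact set $T$, choose a maximal $\eps_N$-separated subset $\cC$. The \emph{cells} $T_\zeta=T\cap B(\zeta,\eps_N)$, with $\zeta\in\cC$, cover $T$. We have $\cN(\cC,\rho)\leq A\rho^{-d}$ for all $\rho\leq1$. So Eq.~\eqref{eq:SD} gives, for small $\eps$,
\begin{equation}\label{eq:net}
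\omega(\cC,\eps)\leq C\eps\sqrt{\log(1/\eps)} .
\end{equation}

\begin{lemma}\label{lem:cells}
For every $\nu\in(0,1)$, the $\Q$-probability that $D(L)$ is thin and has a cell of width at least $\nu$ tends to zero.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:tight}, the following then holds with probability bounded below along a subsequence: $T=D(L)$ is thin, $W(T)\leq W_0$, the level $s=\kappa-L/N$ lies in $[-R-1,-r]$, and $W(T_{x_0})\geq\nu$ for some $x_0\in\cC$. Fix such a $G$. We will add boundedly many rows and contradict Proposition~\ref{prop:rigid}.

\emph{Step 1: localize.} Write a fresh row as $g=hx_0+g^\perp$. By Eq.~\eqref{eq:net} we can choose a constant $\delta\leq1/3$ such that, with probability at least $3/4$ over $g^\perp$,
\begin{equation}\label{eq:centers}
g\cdot\zeta\leq h+\nu/8\qquad\text{for all }\zeta\in\cC\cap B(x_0,3\delta),\quad h\in[s-1,s].
\end{equation}
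Let $\hat x$ maximize $g^\perp\cdot x$ on $T_{x_0}$. By concentration, $g^\perp\cdot\hat x\geq3\nu/4$ with probability $1-o(1)$. Given $g^\perp$, Lemma~\ref{lem:carve} shows that with probability at least $p_0$, further fresh rows $\Gamma$ satisfy
\[
\hat x\in T\cap\{m_\Gamma\geq s\}\subset B(\hat x,\delta).
\]
On these events, $\psi(h)=N\kappa(G,\Gamma,g)$ takes values in $[Ns,Ns+L]$ for $h\in[s-3\nu/4,s]$. It is nondecreasing there, since all maximizers have $x\cdot x_0\geq1/2$.

\emph{Step 2: find a near-optimal point with room to spare.} Fix a small $\ell$ and let $a=\nu\ell/16L$. The integral of $\psi(h)-\psi(h-a)$ over $[s-\nu/2,s-\nu/4]$ is at most $aL$. So $\psi(h)-\psi(h-a)\leq\ell/2$ on a subset of this interval of length at least $\nu/8$. Take $h$ in that subset, and let $x'$ be a maximizer for the value $h-a$. Then
\[
Nm_{G,\Gamma}(x')\geq\psi(h)-\ell/2,\qquad g\cdot x'\geq s+a/2 .
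\]
The point $x'$ lies in a cell $T_\zeta$ with $|\zeta-x_0|\leq3\delta$. Eq.~\eqref{eq:centers} gives $g\cdot(x'-\zeta)\geq\nu/8$. Consider the sets
\[
U_{\zeta,i}=\{x\in T_\zeta:Nm_{G,\Gamma}(x)\geq Ns+i\ell/2\},\qquad i=0,1,\dots,\lfloor2L/\ell\rfloor .
\]
Let $U$ be the one with the largest $i$ that contains $x'$. Then $Nm_{G,\Gamma}\geq\psi(h)-\ell$ on $U$. The events required so far have probability bounded below independently of $\ell$.

\emph{Step 3: turn the spare room into width.} Let $z$ be fresh, and define $\vartheta\in(0,\pi/2)$ by $1-\cos\vartheta=a/8W_0$. Let $x_\pm$ maximize $(g\cos\vartheta\pm z\sin\vartheta)\cdot x$ on $U$. We claim that with probability $1-o(1)$, up to errors of at most $2\sqrt{\eps_N}$,
\begin{equation}\label{eq:disc}
\begin{gathered}
\sup_Ug\cdot(x-\zeta)=W(U),\\
g\cdot(x_\pm-\zeta)=W(U)\cos\vartheta,\qquad z\cdot(x_\pm-\zeta)=\pm W(U)\sin\vartheta .
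\end{gathered}
\end{equation}
For a fixed nonempty $U_{\zeta,i}$, each of the three suprema concentrates about its width. The combination $z\cos\vartheta\mp g\sin\vartheta$ is independent of $x_\pm$, so its inner product with $x_\pm-\zeta$ is small. The claim thus fails with probability at most $Ce^{-1/2\eps_N}$. The sets $U_{\zeta,i}$ do not depend on $(g,z)$ and there are $O(\eps_N^{-d})$ of them, so a union bound proves the claim.

Eq.~\eqref{eq:disc} gives $W(U)\geq\nu/9$ and $g\cdot x_\pm\geq g\cdot x'-a/4\geq s+a/4$. For large $N$ the last quantity exceeds $\kappa(G)$. Hence both $x_\pm$ lie in the set $D(\ell)$ of the enlarged instance $(G,\Gamma,g)$. Since $\sin\vartheta\geq\sqrt{1-\cos\vartheta}$, we also have $z\cdot(x_+-x_-)\geq c\sqrt\ell$, with $c$ independent of $\ell$.

By Eq.~\eqref{eq:add}, under $\Q_{M+k_0+1}\otimes P$ the function $z\cdot x$ varies by at least $c\sqrt\ell$ over $D(\ell)$ with probability bounded below, independently of $\ell$. The mean of this variation over $z$ is $2W(D(\ell))$. Markov's inequality now contradicts Proposition~\ref{prop:rigid}.
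\end{proof}

Call $T$ \emph{$\eps$-tame} if $\cN(T,\eps)\leq A\eps^{-d}$ and $\omega(T,\eps)\leq\sqrt\eps$. Subsets of a tame set, including the empty set, are tame. For a thin set and $2\eps_N\leq\eps$, concentration within the cells gives
\[
\omega(T,\eps)\leq\omega(\cC,2\eps)+2\max_\zeta W(T_\zeta)+2\eps_N\sqrt{2\log|\cC|}.
\]
By Eq.~\eqref{eq:net} and Lemma~\ref{lem:cells}, for each sufficiently small fixed $\eps$,
\begin{equation}\label{eq:tame}
\Q\big(D(L)\text{ is thin but not $\eps$-tame}\big)\to0 .
\end{equation}

\subsection{Too many contacts}\label{sec:contacts}

A fixed tame set is unlikely to contain a point that lies on many random hyperplanes. We need this when the set is itself cut out by those hyperplanes.

\begin{lemma}\label{lem:planes}
Fix $W_0$ and integers $k\geq n>4d$. Let $\zeta$ be a unit vector, let $F\subset B(\zeta,1)$ be a compact set of unit vectors with $W(F)\leq W_0$, and let $s\in\mathbb R$. Let $\Gamma$ consist of fresh rows $g_1,\dots,g_k$. Consider the event that $F\cap\{m_\Gamma\geq s\}$ is $\eps$-tame and contains a point $x$ with $g_j\cdot x\leq s+\eps$ for at least $n$ indices $j$. Its probability tends to zero as $\eps\to0$, uniformly in $N,\zeta,F,s$.
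\end{lemma}

\begin{proof}
Write $g_j=h_j\zeta+p_j$ with $p_j\perp\zeta$, and denote the set in question by $F(h,p)$. Since $\zeta\cdot x\geq1/2$ on $F$, it increases with each $h_j$. Fix small $\eta,\vartheta>0$, and let $\hat h$ be $h$ rounded up to $\eta\mathbb Z^k$. Let $z$ be an independent copy of $p$, and put
\[
p'=p\cos\vartheta+z\sin\vartheta,\qquad z'=z\cos\vartheta-p\sin\vartheta .
\]
Then $z'$ is independent of $(h,p')$. Except with probability $C\vartheta/\eta$, we have $|(p_j-p'_j)\cdot x|\leq\eta$ on $F$ for all $j$. In that case
\[
F(h,p)\subset F(\hat h,p)\subset F(\hat h+2\eta\mathbf 1,p')\subset F(h+5\eta\mathbf 1,p).
\]
On each line parallel to $\mathbf 1$, the values of $h$ for which the first set is tame and the last is not form an interval of length at most $5\eta\sqrt k$. So, at a further cost $C\eta$, we may assume that all four sets are tame.

The second set is independent of $z$, and the third is independent of $z'$. Apply Markov's inequality to the increments of $z_j$ and $z'_j$ on these two sets, and use $p=(z\cos\vartheta-z')/\sin\vartheta$. Except with probability $C\eps^{1/4}/\vartheta$, we get
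\[
|p_j\cdot(x-x')|\leq\eps^{1/4}\quad\text{for all $j$ and all }x,x'\in F(\hat h,p)\text{ with }|x-x'|\leq\eps .
\]

Now condition on a pair $(\hat h,p)$ for which this holds and $F(\hat h,p)$ is tame. At a cost $C\eta$ we may also assume $\max_j|\hat h_j|\leq1/\eta$. The $h_j$ are then independent, with densities at most $C/\eta$. Choose an $\eps$-net of $F(\hat h,p)$ with at most $A\eps^{-d}$ points. For small $\eps$, the event in the lemma requires a net point $x'$ with
\[
|h_j\,\zeta\cdot x'+p_j\cdot x'-s|\leq2\eps^{1/4}
\]
for $n$ indices. This has probability at most $A\eps^{-d}2^k(C\eps^{1/4}/\eta)^n$. Let $\eps\to0$, then $\vartheta\to0$, then $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:thin}
Under assumption \eqref{eq:standing}, $\Q(D(L)\text{ is thin})\to0$.
\end{proposition}

\begin{proof}
Fix $\beta>0$ and an integer $n>4d$. By symmetry, the contacts form a uniformly random set of $N$ rows. So for large $k$, at least $n$ of the last $k$ rows $\Gamma$ are contacts, except with probability $\beta$. Use a minus sign for quantities defined by the other rows. By Lemma~\ref{lem:tight} and Eq.~\eqref{eq:remove}, there are $L'$ and $W_0$ such that, except with probability $\beta$,
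\[
N(\kappa_--\kappa)\leq L',\qquad W(D_-(L+L'))\leq W_0 .
\]
Then some level $s=\kappa_--iL/N$, with $0\leq i\leq L'/L+1$ an integer, lies in $[\kappa-L/N,\kappa]$. Also $x_*\in B(\zeta,1)$ for some $\zeta$ in a $1$-net of $D_-(L+L')$. By Eq.~\eqref{eq:SD} the list of pairs $(s,\zeta)$ has bounded length, and it does not depend on $\Gamma$.

For the right pair, put $F=\{m_-\geq s\}\cap B(\zeta,1)$. Then $x_*\in F\cap\{m_\Gamma\geq s\}\subset D(L)$, and each contact has $g_j\cdot x_*\leq s+L/N$. If $D(L)$ is $\eps$-tame and $N$ is large, the event of Lemma~\ref{lem:planes} occurs. That lemma and Eq.~\eqref{eq:remove} give
\[
\limsup_{\eps\to0}\limsup_{N\to\infty}\Q(D(L)\text{ is $\eps$-tame})\leq2\beta .
\]
Since $\beta$ is arbitrary, Eq.~\eqref{eq:tame} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $b$ as in Lemma~\ref{lem:cond}, so that Eq.~\eqref{eq:standing} holds with $r=|\sigma|/4$. By that lemma, $P(\,\cdot\mid\sat)\leq4\Q$. Moreover $D(\ell)\subset S\subset D(L)$ with conditional probability close to one, if $\ell$ is small and $L$ is large.

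\emph{Part (a).} Lemma~\ref{lem:tight} shows that $W(S)$ is tight. By Eq.~\eqref{eq:SD}, a bound on the width bounds every packing number. Gromov's compactness criterion then gives tightness of the metric spaces.

\emph{Part (b).} Proposition~\ref{prop:thin}, applied to $D(\ell)$, gives
\begin{equation}\label{eq:Sthin}
P(S\text{ is thin}\mid\sat)\to0
\end{equation}
for all $A$, $d$, $\eps_N\to0$ and all sequences with $M/N\to\alpha$. This already implies Eq.~\eqref{eq:many}, since a set with $\cN(S,\eps_N)\leq k$ is thin with $A=k$.

Suppose that, with positive probability, a subsequential limit has a nonempty open subset of finite upper box dimension. Then for some constants $\delta,A',d$, with positive probability it has a ball of radius $2\delta$ whose packing numbers are at most $A'\rho^{-d}$ for all $\rho\leq1$. Couple the subsequence so that it converges almost surely, and let $\eps_N\to0$ slowly. Then, with conditional probability bounded below, $W(S)\leq W_0$ and some $x\in S$ has $S\cap B(x,\delta)$ thin, with $A=2^dA'$.

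Apply Lemma~\ref{lem:carve} to this single point, with $T=S$ and $s=\sigma$. With $M+k_0$ rows, the solution set is nonempty and thin with probability at least $cP(\sat_M)\geq cP(\sat_{M+k_0})$. This contradicts Eq.~\eqref{eq:Sthin}.

\emph{Part (c).} There are $\delta$ and $W_0$ with the following property for all large $N$ and all $0\leq j\leq\sqrt N$. Given $\sat_{M-j}$, with probability at least $1/2$ the solution set of $M-j$ rows has width at most $W_0$ and contains $k$ points at mutual distances greater than $3\delta$. Otherwise a diagonal choice of $j$ would violate part (a) or Eq.~\eqref{eq:many}.

Apply Lemma~\ref{lem:carve} to these $k$ points, and take $j=k_0$. With probability at least $p_0P(\sat_{M-k_0})/2\geq p_0P(\sat_M)/2$, the set $S$ contains the $k$ points and lies in the union of the balls of radius $\delta$ about them. Decreasing $\delta$ if necessary gives (c). \qed

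\section{Near-Optimal Vectors of a Typical Instance}\label{sec:typical}

The weight $w$ entered Proposition~\ref{prop:thin} only through bounds that also hold for $b=0$. The same argument therefore describes an unconditioned instance at its own jamming point.

\begin{theorem}\label{thm:typical}
Let $M/N\to\alpha\in(2,\infty)$ and fix any $L>0$. Without conditioning, the laws of $D(L)$ are tight in the Gromov--Hausdorff topology, and every subsequential limit almost surely has infinite upper box dimension.
\end{theorem}

\begin{proof}
Stojnic \cite{Stojnic} showed, for margins $s$ of either sign, that $P(\kappa\geq s)$ is exponentially small when $\alpha\,\E(s-h)_+^2>1$, where $h$ is standard normal. Since $\alpha>2$, this applies to some $s<0$. So Eq.~\eqref{eq:standing} holds with $b=0$, that is, with $\Q=P$. Tightness follows from Lemma~\ref{lem:tight}. If a limit had finite dimension with positive probability, the coupling used in part (b) would make $D(L)$ thin with probability bounded below. This contradicts Proposition~\ref{prop:thin}.
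\end{proof}

\section{Discussion}

We have shown that, at negative margin, the rare satisfiable instances above threshold do not have a single shrinking patch of solutions. The packing numbers of a limit are bounded by no power of $1/\eps$, while by Eq.~\eqref{eq:SD} they are at most $\exp(C/\eps^2)$ with a random $C$. Our results concern the set of solutions. They leave open whether most of its \emph{volume} lies near one point, which is what the overlap distribution of Ref.~\cite{WH} describes.

The results also suggest a heuristic reading of the JPA. Consider a tiny patch of Gaussian width $W$, and a new row whose inner product with the center is $h$. The patch survives when $W\geq\sigma-h$. If $W^2/2\gamma$ is a standard exponential variable, this has probability $\exp(-\min(h-\sigma,0)^2/2\gamma)$, which is the basic factor in the JPA action. A positive $\gamma$ thus describes tiny patches whose squared width is proportional to their spare margin. Proposition~\ref{prop:rigid} excludes that behavior at the optimum. We therefore expect the exact ansatz at negative margin to have $\gamma=0$ and infinitely many levels.

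Two questions remain open. The first is whether the limit is unique and ultrametric. Ultrametricity would make it a Cantor set, and would show that the number of connected components of $S$ diverges in probability. The second is the true growth of $\cN(S,\eps)$. The cascade picture of Ref.~\cite{FS} suggests that its logarithm grows like $\eps^{-1.41\ldots}$.

\appendix
\section{Details of the Gaussian Estimates}

\paragraph{Proof of Lemma~\ref{lem:good}.}
The bound $\|G\|_{\mathrm{op}}\leq C\sqrt N$ is standard. For the gaps, fix $N$ rows. Each other row lies within $\eta$ of their affine hull with probability at most $\eta$, independently. Hence $P(n_\eta>\delta)\leq4^M\eta^{\delta N}$, which is small enough for small $\eta$.

The third bound is of Kashin type and follows from the usual net argument. The unit vectors with at most $N/2$ nonzero entries have a $(c/C)$-net of size at most $2^M(3C/c)^{N/2}$. Each net point has $P(|G^Ty|\leq2c\sqrt N)\leq(4c)^N$. So for small $c$, with the required probability, $|G^Ty|\geq c\sqrt N|y|$ for all such sparse $y$. Split a general $y$ as $y'+y''$, where $y'$ keeps the $\lfloor N/2\rfloor$ entries of largest modulus. Then $|y''|\leq\sqrt{2/N}\,\|y\|_1$ and $c\sqrt N|y'|\leq|G^Ty|+C\sqrt N|y''|$. This proves the bound.

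\paragraph{An isoperimetric bound.}
For any $\sigma\neq0$ and $\alpha>0$, and for $0<t\leq1$, we claim that
\begin{equation}\label{eq:iso}
P(\kappa\geq\sigma+t)\leq\Phi\big(\Phi^{-1}(\psat)-ct\sqrt N\big)+e^{-KN}.
\end{equation}
Let $G$ satisfy the bounds of Lemma~\ref{lem:good} and $\kappa(G)\geq\sigma+t$. By Gaussian isoperimetry, it suffices to show that $G+H$ is satisfiable whenever $H$ has Frobenius norm at most $ct\sqrt N$.

Suppose it is not. If $\sigma<0$, the convex hull of its rows contains $\sigma x_*$. If $\sigma>0$, the hull contains a point of norm at most $\sigma$. In both cases some probability vector $y$ has $|(G+H)^Ty|\leq|\sigma|$ and $y^T(G+H)x_*\leq\sigma$. Lemma~\ref{lem:good} gives $\sqrt N|y|\leq R(1+|\sigma|+c\sqrt N|y|)$, so $|y|\leq C/\sqrt N$ when $c\leq1/2R$. But then $y^T(G+H)x_*\geq\sigma+t-Cct>\sigma$ for small $c$, a contradiction.

\paragraph{Exponential decay above threshold.}
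Let $\sigma<0$ and $\acrit<\alpha'<\alpha$. Let $\kappa'$ be the optimal margin of the first $M'=\lfloor\alpha'N\rfloor$ rows. Since $P(\kappa'\geq\sigma)\to0$, Eq.~\eqref{eq:iso} makes $P(\kappa'\geq\sigma+t)$ exponentially small for each fixed $t>0$.

Put $4\delta=1-\alpha'/\alpha$. Condition on $\sigma\leq\kappa<0$ and on the bounds of Lemma~\ref{lem:good}. By symmetry, with probability at least $1/2$, at most $(1-3\delta)N$ contacts are among the first $M'$ rows. In that case let $V$ be the subspace orthogonal to $x_*$ and to those of the first $M'$ rows whose gap is less than $\eta$. Its dimension is at least $\delta N$.

A vertex $v$ of the polytope $\{v\in V:\|Gv\|_\infty\leq\eta\}$ has at least $\delta N$ tight constraints, so $|v|\geq\eta\sqrt\delta/R$. The unit vector along $x_*+v$ shows that $\kappa'\geq\sigma/\sqrt{1+|v|^2}\geq\sigma+t$ for a constant $t\in(0,|\sigma|)$. The same conclusion is immediate if $\kappa\geq0$. Therefore $\psat\leq3P(\kappa'\geq\sigma+t)+e^{-KN}\leq e^{-cN}$.

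\paragraph{The spare margin.}
Above threshold we now have $\Phi^{-1}(\psat)\leq-c\sqrt N$. For $\sigma>0$ this follows from Ref.~\cite{Stojnic}, and we take $K$ with $e^{-KN}=o(\Phi(-\sigma)^M)$. Use Eq.~\eqref{eq:iso} with $t=L/N$, together with $\Phi(-a-u)\leq e^{-au}\Phi(-a)$ for $a,u\geq0$. This gives
\[
P\big(N(\kappa-\sigma)\geq L\mid\sat\big)\leq e^{-cL}+o(1),
\]
which is the tightness needed in Lemma~\ref{lem:cond}.

Finally, let $\sigma>0$. Then $S$ is the intersection of the sphere with a pointed convex cone, so it is connected. If two solutions are at distance $\rho$, their normalized midpoint has margin at least $\sigma(1+\rho^2/8)$. Hence $\operatorname{diam}(S)^2\leq8(\kappa-\sigma)/\sigma$, which is $O(1/N)$ in probability, as stated in the Introduction.

\end{document}
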